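# Sharp regularity threshold for local convergence of Nesterov's method with vanishing damping under the Polyak–Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** With constant momentum, Nesterov's accelerated gradient method converges locally on every $C^2$ function that satisfies the Polyak–Łojasiewicz (PL) inequality. We show that this fails for the classical momentum $\beta_n=1-r/n+\cdots$, and we determine exactly how much smoothness is missing. Local convergence holds for all PL functions whose Hessian has modulus of continuity $\omega$ if and only if $r>1$ and $\sum_n\omega(n^{-r})^2<\infty$. For Nesterov's original choice $r=3$, it holds on $C^{2,\theta}$ exactly when $\theta>1/6$. For every $\theta<1/6$ we construct a globally PL function in $C^{2,\theta}(\mathbb R^2)$, with condition number arbitrarily close to one, on which the method fails from almost every starting point: the iterates escape to infinity and the gradients it evaluates do not tend to zero. One function serves for all step sizes in any prescribed compact part of the stable range. Above the threshold we obtain polynomial rates, and for Lipschitz Hessians we show that they are attained.

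**Keywords:** Nesterov's accelerated gradient method, vanishing damping, Polyak–Łojasiewicz inequality, non-isolated minimizers

**MSC codes.** 65K05, 90C26, 90C30

## 1 Introduction

We study the minimization of a twice continuously differentiable function $f:\mathbb R^d\to\mathbb R$ by Nesterov's accelerated gradient method (NAG). From $x^0,x^1\in\mathbb R^d$ and a step size $\alpha>0$, it computes for $n\ge1$
$$
v_n=x^n-x^{n-1},\qquad y^n=x^n+\beta_nv_n,\qquad x^{n+1}=y^n-\alpha\nabla f(y^n). \tag{1.1}
$$
Our subject is the regime of vanishing damping: for some $r>0$,
$$
\beta_1\in[0,1],\qquad \beta_n\in(0,1]\ \ (n\ge2),\qquad \beta_n=1-\frac rn+O(n^{-3/2}). \tag{1.2}
$$
Nesterov's original sequence [14] and the common choice $\beta_n=(n-1)/(n+2)$ both have $r=3$.

Under convexity these schedules are well understood. The iterates converge for the standard choices with $r>3$ [3] and $r=3$ [2, 9]. For strongly convex objectives the convergence is linear, although the schedule makes no use of the strong convexity constant [1, 12]. For nonconvex objectives, [5] proves avoidance of strict saddles and convergence within strictly convex neighborhoods of minimizers.

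Near a curved manifold of minimizers, convexity is unavailable, and the usual substitute is the Polyak–Łojasiewicz (PL) inequality. The linear convergence results in this setting keep the momentum away from one. This is so in [17], which works under an error bound, and in [8], which assumes a $C^2$ manifold of minimizers. Kassing and Weissmann [10] obtained the optimal local rate of the Heavy Ball method for $C^4$ functions. Feng and Yuan [6] then proved that NAG converges locally for every constant $\beta\in[0,1)$ and every $\alpha<\frac{2(1+\beta)}{L(1+2\beta)}$, and that with optimal tuning it matches the rate known for quadratics [11]. They need only $f\in C^2$, in which case the minimizers form a manifold that is merely $C^1$.

The linearized operator in [6] contains a block $\beta I$, which acts on the velocity along the manifold of minimizers. As $\beta\to1$, the other blocks remain uniformly stable for $\alpha<4/(3L)$, but this one does not. Under (1.2), therefore, the iterates keep sliding along the manifold long after they have approached it. This raises the question of whether $C^2$ smoothness still suffices and, if not, what does.

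**Our contribution.** We prove that, for $r>1$, the exact requirement on the modulus of continuity $\omega$ of the Hessian is
$$
\sum_{n\ge1}\omega(n^{-r})^2<\infty. \tag{1.3}
$$
For Hölder continuous Hessians this means an exponent $\theta>1/(2r)$. For $\theta<1/(2r)$ the method can fail from almost every starting point, even with zero initial velocity and small steps. To our knowledge, neither this failure nor the threshold has been observed before.

The mechanism is that a corrugated valley, sampled at discrete points, can push the iterates forward. At speed $s$, the largest possible relative gain per step is of order $\omega(s)^2$, while the damping removes $r/n$. The effect resembles the accelerator modes of the standard map [4]. It differs from the cycles of the Heavy Ball method [7, 11], since it occurs with condition number near one and from points arbitrarily close to the minimizers. We borrow the splitting into normal and tangential motion from [6, 8, 10]. Successive small perturbations were used by Morteza [13] to produce nonconvergent trajectories of the Nesterov flow for convex objectives and $r<3$. Along those trajectories the function values do converge to the minimum.

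Section 2 fixes the setting and states the results, which are proved in Section 3. Section 4 computes the exact rates on a test function, and Section 5 concludes.

## 2 Preliminaries and main results

### 2.1 Problem settings, notations, and properties

**Definition 2.1.** A $C^2$ function $f$ satisfies the *local PL condition* at a local minimizer $x_*$ if, for some $\mu>0$ and all $x$ near $x_*$,
$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f(x_*)).$$

Let $\mathcal S$ be the set of local minimizers with value $f(x_*)$. Let $L$ be the largest eigenvalue of $\nabla^2f(x_*)$, assumed positive. Rebjock and Boumal [15] proved that the local PL condition has the following two consequences near $x_*$.

- The set $\mathcal S$ is a $C^1$ submanifold, and $\ker\nabla^2f(z)=T_z\mathcal S$ for $z\in\mathcal S$. In particular, the orthogonal projection $P_z$ onto the range of $\nabla^2f(z)$ is continuous in $z\in\mathcal S$.
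- Every $y$ has a nearest point $z\in\mathcal S$, and
$$\|y-z\|\le C\|\nabla f(y)\|. \tag{2.1}$$

**Definition 2.2.** A *modulus* is a bounded, continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We write $f\in C^{2,\omega}$ if $\|\nabla^2f(x)-\nabla^2f(y)\|\le C\omega(\|x-y\|)$. The choice $\omega(t)=\min\{t,1\}^\theta$, with $0<\theta\le1$, gives $C^{2,\theta}$.

Concavity implies
$$
\omega(\lambda t)\le\lambda\,\omega(t)\quad(\lambda\ge1),\qquad \omega(t)\ge\omega(1)\min\{t,1\}. \tag{2.2}
$$

**Definition 2.3.** An *$\varepsilon$-valley* is a $C^2$ function $f:\mathbb R^2\to\mathbb R$ with $\min f=0$ such that, on all of $\mathbb R^2$,
$$\|\nabla^2f-\operatorname{diag}(0,1)\|\le\varepsilon,\qquad\|\nabla f\|^2\ge2(1-\varepsilon)^2f.$$

Thus an $\varepsilon$-valley is globally PL with condition number $1+O(\varepsilon)$.

The letters $c,C$ denote positive constants that may change between occurrences, and $a\approx b$ means $cb\le a\le Cb$. We assume (1.2) throughout and put $B_1=1$ and $B_n=\beta_2\cdots\beta_n$. Then $n^rB_n$ has a positive limit. NAG is *started from rest at $x$* if $x^0=x^1=x$.

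### 2.2 Main results

The first theorem shows that (1.3) is sufficient. Its step size range is the limit, as $\beta\to1$, of the range in [6].

**Theorem 2.1.** *Let $r>1$ and let $\omega$ satisfy (1.3). Let $f$ be $C^{2,\omega}$ near a local minimizer $x_*$ at which the local PL condition holds, and let $0<\alpha<4/(3L)$. If $\delta:=\|x^0-x_*\|+\|x^1-x_*\|$ is sufficiently small, then NAG converges to some $x_*'\in\mathcal S$, and for all $n\ge1$,*
$$
\|x^n-x_*'\|\le C\delta\,n^{1-r},\qquad \max\{f(x^n),f(y^n)\}-f(x_*)\le C\delta^2n^{-2r}\omega(n^{-r})^2 .
$$

The condition cannot be weakened, whatever the step size.

**Theorem 2.2.** *Let $r>1$ and let $\omega$ violate (1.3). For every $\alpha\in(0,4/3)$ and $\varepsilon\in(0,1)$, there is an $\varepsilon$-valley $f\in C^{2,\omega}(\mathbb R^2)$ such that NAG started from rest satisfies $\|x^n\|\to\infty$ for a dense $G_\delta$ set of starting points.*

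For $r\le1$, divergence occurs even on real analytic $\varepsilon$-valleys (Remark 3.1). Hence **NAG is locally convergent on the whole class of $C^{2,\omega}$ PL functions if and only if $r>1$ and (1.3) holds.** For $r=3$ and the class $C^{2,\theta}$, this is the condition $\theta>1/6$.

Strictly below the threshold, the failure can be typical, and it extends to the function values.

**Theorem 2.3.** *Let $r>1$ and $\limsup_{t\to0}t^{-1/(2r)}\omega(t)=\infty$. For every compact interval $\mathcal I\subset(0,4/3)$ and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-valley $f\in C^{2,\omega}(\mathbb R^2)$ with the following property. For every $\alpha\in\mathcal I$ and almost every $x\in\mathbb R^2$, NAG started from rest at $x$ satisfies*
$$
\|x^n\|\to\infty,\qquad\liminf_{n\to\infty}\|x^n-x^{n-1}\|>0,\qquad\limsup_{n\to\infty}f(y^n)>0.
$$
*If moreover $|\alpha-1|>4\varepsilon$, then $\limsup_nf(x^n)>0$ as well.*

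## 3 Proof of main results

### 3.1 Technical lemmas

Put $g_n=\nabla f(y^n)$, $p_n=\beta_nv_n$ and $m_n=\|p_n\|+\|g_n\|$. Then $v_{n+1}=p_n-\alpha g_n$, and (1.1) becomes
$$
p_{n+1}=\beta_{n+1}(p_n-\alpha g_n),\qquad y^{n+1}=y^n+p_{n+1}-\alpha g_n. \tag{3.1}
$$
In particular, $v_{n+1}$, $p_{n+1}$ and $y^{n+1}-y^n$ are $O(m_n)$. The normal motion is governed by
$$
A(\beta,\gamma)=\begin{pmatrix}1-(1+\beta)\gamma&\beta\\-\beta\gamma&\beta\end{pmatrix},
$$
read as a block matrix when $\gamma$ is a matrix. The characteristic polynomial of $A(1,\gamma)$ is
$$z^2-2(1-\gamma)z+(1-\gamma). \tag{3.2}$$
By the Schur conditions, its roots lie in the open unit disc when $0<\gamma<4/3$.

The first lemma shows that the variation of the Hessian enters the kinetic energy only quadratically. This is the origin of the square in (1.3).

**Lemma 3.1.** *Let $f$ and $\alpha$ be as in Theorem 2.1. Put $H_n=\nabla^2f(y^n)$, $X_n=(g_n,H_np_n)$ and $E_n=m_n\omega(m_n)$. There are a ball $U$ centered at $x_*$, a norm $\|\cdot\|_*$, a number $\rho_0\in(0,1)$ and an index $N_0$ such that, whenever $n\ge N_0$ and $y^n,y^{n+1}\in U$,*
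$$
\|X_{n+1}\|_*\le\rho_0\|X_n\|_*+CE_n,\qquad \|p_{n+1}\|^2\le\beta_{n+1}^2\big(\|p_n\|^2+C\|X_n\|^2+CE_n^2\big).
$$

*Proof.* Let $z_n\in\mathcal S$ be nearest to $y^n$. By (2.1) and (2.2),
$$
H_n=\nabla^2f(z_n)+O(\omega(m_n)),\qquad g_n=H_n(y^n-z_n)+O\big(\|g_n\|\,\omega(m_n)\big). \tag{3.3}
$$
Hence $(I-P_{z_n})g_n$ and $(I-P_{z_n})H_np_n$ are $O(E_n)$. We also have
$$g_{n+1}=g_n+H_n(y^{n+1}-y^n)+O(E_n),\qquad H_{n+1}p_{n+1}=H_np_{n+1}+O(E_n).$$
Inserting (3.1) gives
$$
X_{n+1}=A(\beta_{n+1},\alpha H_n)\operatorname{diag}(P_{z_n},P_{z_n})\,X_n+O(E_n).
$$
As $n\to\infty$ and $y^n\to x_*$, the matrix on the right tends to $A(1,\alpha\nabla^2f(x_*))\operatorname{diag}(P_{x_*},P_{x_*})$. In an eigenbasis of the Hessian, this limit splits into zero blocks and blocks $A(1,\alpha\lambda)$ with $0<\lambda\le L$. Its spectral radius is less than one, so it is a strict contraction in some norm. This proves the first inequality.

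For the second, (3.3), the symmetry of $H_n$ and (2.1) give
$$
|\langle p_n,g_n\rangle|\le|\langle H_np_n,y^n-z_n\rangle|+C\|g_n\|E_n\le C(\|X_n\|^2+E_n^2).
$$
It remains to expand $\|p_n-\alpha g_n\|^2$ in (3.1). ∎

The next lemma will give the necessity of (1.3).

**Lemma 3.2.** *Let $s_n>0$ and $\sum s_n<\infty$. If $s_{n+1}\ge\beta_{n+1}s_n\big(1+c\,\omega(s_n)^2-Cs_n\big)$ for all large $n$, then (1.3) holds.*

*Proof.* Fix a large $n_1$, and for $n\ge n_1$ define $t_n>0$ by
$$s_n=t_n^{-r}B_n\prod_{k=n_1}^{n-1}(1-Cs_k).$$
Then $s_n\approx(nt_n)^{-r}$, so $nt_n\to\infty$. The hypothesis gives $t_{n+1}^{-r}\ge t_n^{-r}(1+c\,\omega(s_n)^2)$. Since $\omega$ is bounded, it follows that $t_n-t_{n+1}\ge c't_n\omega(s_n)^2$. Summing and using (2.2), we obtain
$$\sum_nt_n\,\omega\big((nt_n)^{-r}\big)^2<\infty .$$
The $n$-th term is at least the integral of $\omega(u^{-r})^2$ over $u\in[nt_n,(n+1)t_n]$. These intervals cover a half-line, because $(n+1)t_{n+1}\le(n+1)t_n$ and $nt_n\to\infty$. Thus $\int_1^\infty\omega(u^{-r})^2du<\infty$, which is equivalent to (1.3). ∎

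The remaining lemmas concern the plane, with coordinates $(\xi,\eta)$ and standard basis $e_1,e_2$. We assume $r>1$ and fix a compact interval $\mathcal I\subset(0,4/3)$, possibly a single point.

For $\alpha\in\mathcal I$, define a norm on $\mathbb C^2$ by $\|Z\|_\alpha^2=\sum_{k\ge0}\|A(1,\alpha)^kZ\|^2$. These norms are continuous in $\alpha$ and uniformly equivalent to $\|\cdot\|$. There is $\rho\in(0,1)$, depending only on $\mathcal I$, with $\|A(1,\alpha)\|_\alpha\le\rho^2$.

Theorems 2.2 and 2.3 become stronger as $\varepsilon$ decreases, so we take $\varepsilon$ small in terms of $\mathcal I$. In particular, $1-\varepsilon\ge\rho$, and all matrices of the form $A(1,\alpha)+O(\varepsilon)$ below have norm at most $\rho$. Fix $N$ such that $1-\beta_n\le\varepsilon$ for $n\ge N$.

Call $G\in C^1(\mathbb R^2)$ *admissible* if $\|\nabla G-e_2\|\le\varepsilon$ everywhere. The *$G$-orbit of $(\alpha,x)\in\mathcal I\times\mathbb R^2$* is the NAG sequence for $f=G^2/2$ started from rest at $x$. Along it, $g_n=G(y^n)\nabla G(y^n)$, and we write
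$$y^n=(\xi_n,\eta_n),\qquad h_n=\langle p_n,e_1\rangle,\qquad Y_n=\big(G(y^n),\langle p_n,e_2\rangle\big).$$
The orbit is *slow from time $n_0\ge N$* if $\|Y_{n_0}\|_\alpha<|h_{n_0}|$. It is *fast* if there is no such $n_0$.

**Lemma 3.3.** *Let $G$ be admissible.*

1. *Along a fast orbit, $m_n=O(\rho^n)$.*
2. *If an orbit is slow from time $n_0$, then for all $n\ge n_0$, with constants depending only on $\mathcal I$,*
$$\|Y_n\|_\alpha<|h_n|,\qquad h_{n+1}=(1+O(\varepsilon))h_n,\qquad\xi_{n+1}-\xi_n=(1+O(\varepsilon))h_n.$$
3. *The pairs $(\alpha,x)$ with slow $G$-orbit form an open subset of $\mathcal I\times\mathbb R^2$. For each compact set $K$ of such pairs there are $n_0$ and $c>0$ with the following property: if $G'$ is admissible and $\|G'-G\|_{C^1}$ is small enough, then all $G'$-orbits from $K$ are slow from time $n_0$, with $|h_{n_0}|\ge c$.*

*Proof.* Let $n\ge N$ and $\nu=\max\{\|Y_n\|_\alpha,|h_n|\}$. From (3.1) and $\nabla G=e_2+O(\varepsilon)$ we get
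$$Y_{n+1}=A(1,\alpha)Y_n+O(\varepsilon\nu),\qquad h_{n+1}=h_n+O(\varepsilon\nu),\qquad\xi_{n+1}-\xi_n=h_n+O(\varepsilon\nu).$$
In particular, $\|Y_{n+1}\|_\alpha\le\rho\nu$. On a fast orbit $\nu=\|Y_n\|_\alpha$, which proves (1). If $\|Y_n\|_\alpha<|h_n|$, then $\|Y_{n+1}\|_\alpha\le\rho|h_n|<|h_{n+1}|$, and (2) follows by induction. For fixed $n$, both $\|Y_n\|_\alpha$ and $h_n$ are continuous in $(G,\alpha,x)$. Together with (2) and compactness, this gives (3). ∎

For finer estimates we use a moving frame. Let $F$ be admissible and smooth, with bounded second derivatives. Let $\tau(y)$ be the orthogonal projection of $e_1$ onto $\nabla F(y)^\perp$, so that $\tau=e_1+O(\varepsilon)$ and $\langle\tau,e_1\rangle=\|\tau\|^2$. Along a $G$-orbit, where $G$ may differ from $F$, put
$$Z_n=(u_n,q_n)=\big(F(y^n),\langle\nabla F(y^n),p_n\rangle\big),\qquad s_n=\langle\tau(y^n),p_n\rangle.$$
Taylor's formula and (3.1) give, with constants independent of $G$,
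$$
\begin{aligned}
s_{n+1}&=\beta_{n+1}\big(s_n-\alpha\langle\tau(y^n),g_n\rangle\big)+O(m_n^2),\\
q_{n+1}&=\beta_{n+1}\big(q_n-\alpha\langle\nabla F(y^n),g_n\rangle\big)+O(m_n^2),\\
u_{n+1}&=u_n+q_{n+1}-\alpha\langle\nabla F(y^n),g_n\rangle+O(m_n^2).
\end{aligned}\tag{3.4}
$$
Also $h_n=s_n+O(|q_n|)$. If the orbit is slow from time $n_0$, then Lemma 3.3 gives $s_n=(1+O(\varepsilon))h_n$ for $n\ge n_0$, and hence
$$
m_n\approx|h_n|\approx|s_n|,\qquad \max\{\tfrac12,\rho^{1/4}\}\le s_{n+1}/s_n\le2. \tag{3.5}
$$

The counterexamples will be obtained by Baire's theorem, using the distance
$$
\mathrm d(F,G)=\|F-G\|_{C^1}+\sup_y\|\nabla^2w(y)\|+\sup_{y\ne y'}\frac{\|\nabla^2w(y)-\nabla^2w(y')\|}{\omega(\|y-y'\|)},\qquad w=F^2-G^2 .
$$
Here $\|\cdot\|_{C^k}$ is the supremum over $\mathbb R^2$ of the derivatives of order at most $k$. By (2.2), the last two terms are at most $C\|w\|_{C^3}$. The functions $G\in C^1$ with $G^2\in C^2$ and $\mathrm d(G,\eta)<\infty$ form a complete metric space. If $\mathrm d(G,\eta)\le\varepsilon$, then $G$ is admissible and $G^2/2$ is an $\varepsilon$-valley of class $C^{2,\omega}$.

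Call $F$ *regular* if it is smooth and $(1+|\eta|)D^k(F-\eta)$ is bounded for each $k\ge0$. Let $\phi(\xi)=2\sin\xi+\sin(\sqrt2\,\xi)$, and define
$$F_1=\eta\,\big(1+t_1e^{-\eta^2}\tanh\xi\big),\qquad F_0=F_1-t_2e^{-\eta^2}\phi(\xi).$$
Let $\mathcal F$ be the set of regular $F$ with $\mathrm d(F,F_0)<t_3$. Its closure $\overline{\mathcal F}$ is complete.

**Lemma 3.4.** *The numbers $t_1,t_2,t_3>0$ can be chosen so that every $G\in\overline{\mathcal F}$ has the following properties.*

1. *$\mathrm d(G,\eta)\le\varepsilon$.*
2. *The $G$-orbit of $(\alpha,e_2)$ is slow for every $\alpha\in\mathcal I$.*
3. *If $G(y^n)\to0$ along a $G$-orbit, then $\xi_{n+1}-\xi_n\to0$.*

*Proof.* We choose $t_1$, $t_2$ and $t_3$ in this order, each small in terms of the previous ones. Property (1) holds because $\mathrm d(G,\eta)=O(t_1+t_2+t_3)$.

We have $\partial_\xi(F_1^2)\ge0$, with strict inequality where $\eta\ne0$. Along an $F_1$-orbit started off the line $\eta=0$, (3.1) therefore gives $h_2<0$ and $h_{n+1}\le\beta_{n+1}h_n$. Thus
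$$h_n\le-cB_n\qquad(n\ge2). \tag{3.6}$$
Such an orbit cannot be fast, and (2) follows from Lemma 3.3(3) with $K=\mathcal I\times\{e_2\}$.

For (3), note that the zeros of $G$ satisfy $\eta=t_2\phi(\xi)+O(t_1t_2+t_3)$. We may thus assume that they lie in the strip $|\eta-t_2\phi(\xi)|\le t_2/4$. If $G(y^n)\to0$, then $\partial_\eta G\ge1/2$ implies
$$|\eta_n-t_2\phi(\xi_n)|\le t_2/4+o(1). \tag{3.7}$$
Also $g_n\to0$. By (3.1) we get $p_n=o(n)$, then $p_{n+1}-p_n\to0$, and then $y^{n+2}-2y^{n+1}+y^n\to0$. Consequently $y^{n+k}=y^n+k(y^{n+1}-y^n)+o(1)$ for each fixed $k$. Since $\eta_n$ is bounded, this forces $\eta_{n+1}-\eta_n\to0$.

Put $\Delta_n=\xi_{n+1}-\xi_n$. Let $(\sigma_1,\sigma_2)$ be a limit point of $(\Delta_n,\sqrt2\Delta_n)$ modulo $2\pi$. Passing to a further subsequence in (3.7), we find real numbers $b,\vartheta_1,\vartheta_2$ with
$$|b-2\sin(\vartheta_1+k\sigma_1)-\sin(\vartheta_2+k\sigma_2)|\le\tfrac14\qquad\text{for all }k\ge0.$$
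If $\sigma_1\notin\pi\mathbb Z$, multiply the expression inside the modulus by $e^{-ik\sigma_1}$ and take its Cesàro mean in $k$. The result has modulus at least $1-\frac12$, a contradiction. If $\sigma_1\in\pi\mathbb Z$ and $\sigma_2\notin\pi\mathbb Z$, the mean against $e^{-ik\sigma_2}$ has modulus $\frac12$, again a contradiction.

Hence the distances from $\Delta_n$ and $\sqrt2\Delta_n$ to $\pi\mathbb Z$ tend to zero. As $\Delta_{n+1}-\Delta_n\to0$, the sequence $\Delta_n$ converges. Its limit is zero, because $\sqrt2$ is irrational. ∎

**Remark 3.1.** Inequality (3.6) holds for all $r>0$ and $\alpha>0$. If $r\le1$, then $\sum B_n=\infty$. In that case NAG diverges on the real analytic $\varepsilon$-valley $F_1^2/2$ whenever it starts from rest at a point that is not a minimizer.

**Lemma 3.5.** *Let $F\in\mathcal F$ and $a,\ell\in(0,1]$. Let $b$ be smooth, with $\|D^kb\|\le C_ka\ell^{1-k}$ for all $k\ge0$ and $|F|\le C_0\ell$ on the support of $b$. Then $F+b$ is regular and*
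$$\mathrm d(F+b,F)\le Ca/\omega(\ell),$$
*where $C$ depends only on $F$, $\omega$ and $C_0,\dots,C_3$. For a finite sum of such functions with disjoint supports, the same holds with the largest of the ratios $a/\omega(\ell)$, and $C$ does not depend on the number of terms.*

*Proof.* The support of $b$ lies in a horizontal strip, so $F+b$ is regular. On this support, $\|D^kF\|\le C\ell^{1-k}$ for $k\le3$. Hence $w=2Fb+b^2$ satisfies $\|D^2w\|\le Ca$ and $\|D^3w\|\le Ca/\ell$. By (2.2),
$$\|\nabla^2w(y)-\nabla^2w(y')\|\le Ca\min\{1,\|y-y'\|/\ell\}\le C\frac a{\omega(\ell)}\,\omega(\|y-y'\|).$$
The other terms of $\mathrm d$ are $O(a)$, and $\omega$ is bounded. For a sum with disjoint supports, at most two summands contribute at any pair $y,y'$. ∎

The last lemma shows that an orbit started from rest typically acquires tangential velocity.

**Lemma 3.6.** *Real analytic functions are dense in $\mathcal F$. If $F\in\mathcal F$ is real analytic and $\alpha\in\mathcal I$, then the $F$-orbit of $(\alpha,x)$ is slow for almost every $x$.*

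*Proof.* Convolving $F-\eta$ with Gaussians of vanishing variance gives regular, real analytic functions $F'$ with $(1+|\eta|)D^k(F'-F)\to0$ uniformly for each $k$. Then $\|F'^2-F^2\|_{C^3}\to0$, which proves density.

Now let $F$ be real analytic, and let $\mathcal E$ be the closed set of points $x$ whose orbit is fast. Fix $\bar x\in\mathcal E$. Its orbit converges to a point $z$. Extend $F$ holomorphically to a ball $V\subset\mathbb C^2$ centered at $z$, on which $\|\nabla F-e_2\|\le2\varepsilon$ and the second derivatives are bounded. Extend $\langle\cdot,\cdot\rangle$ bilinearly. For complex orbits in $V$, formulas (3.4) with $G=F$ read
$$
s_{n+1}=\beta_{n+1}s_n+O(m_n^2),\qquad Z_{n+1}=A\big(\beta_{n+1},\alpha\langle\nabla F,\nabla F\rangle(y^n)\big)Z_n+O(m_n^2). \tag{3.8}
$$
Put $\nu_n=\max\{\|Z_n\|_\alpha,|s_n|\}\approx m_n$. For $n\ge N$ we have $\rho\le\beta_{n+1}$, and so $\nu_{n+1}\le\beta_{n+1}\nu_n(1+C\nu_n)$.

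Since $\sum_{n\ge k}B_n/B_k\le Ck$, induction gives the following for a small $c>0$ independent of $k\ge N$. If $y^k$ lies in the concentric open ball of half the radius and $k\nu_k<c$, then
$$y^n\in V\quad\text{and}\quad\nu_n\le2\nu_kB_n/B_k\qquad\text{for all }n\ge k.$$
The fast orbit of $\bar x$ meets these two hypotheses for some $k$. The state at time $k$ is analytic in the starting point, so they also hold for all $x$ in a complex neighborhood of $\bar x$. On that neighborhood, (3.8) gives $|s_{n+1}/B_{n+1}-s_n/B_n|\le CB_n$. Therefore
$$W(x)=\lim_{n\to\infty}s_n/B_n$$
is a uniform limit of holomorphic functions.

Let $x$ be real and close to $\bar x$. If its orbit is fast, then $W(x)=0$. If it is slow, then (3.5) and (3.8) give $s_n\ne0$ and $s_{n+1}=\beta_{n+1}s_n(1+O(B_n))$ for large $n$, so $W(x)\ne0$.

Thus, near each of its points, $\mathcal E$ is the zero set of a real analytic function. By the identity theorem, the interior of $\mathcal E$ is closed. It is empty, since $e_2\notin\mathcal E$ by Lemma 3.4(2). Hence none of the local functions $W$ vanishes identically, and $\mathcal E$ has measure zero. ∎

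From now on, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

### 3.2 Proof of Theorem 2.1

Enlarge $N_0$ in Lemma 3.1 so that $\beta_n^2\ge\sqrt{\rho_0}$ for $n\ge N_0$. Put $\Sigma(t)=\sum_k\omega(tB_k)^2$. By (1.3), (2.2) and dominated convergence, $\Sigma(t)\to0$ as $t\to0$. We claim that, for a suitable $\Lambda\ge1$ and all sufficiently small $\delta$,
$$m_n\le\Lambda\delta B_n\qquad(n\ge1). \tag{3.9}$$
In the proof of this claim, $C$ is independent of $\Lambda$ and $\delta$.

Local Lipschitz continuity of $\nabla f$ gives $m_n+\|y^n-x_*\|\le C\delta$ for $n\le N_0$. So (3.9) holds for these $n$ if $\Lambda$ is large.

Suppose that (3.9) holds up to some $n\ge N_0$. Since $\sum B_k<\infty$, we have $\|y^k-x_*\|\le C\Lambda\delta$ for $k\le n+1$, and these points lie in $U$ if $\delta$ is small. Put $\bar E_k=\Lambda\delta B_k\,\omega(\Lambda\delta B_k)$. Then $E_k\le\bar E_k$ for $k\le n$. By (2.2), $\bar E_{k+1}\ge\beta_{k+1}^2\bar E_k\ge\sqrt{\rho_0}\,\bar E_k$ for $k\ge N_0$. The first inequality of Lemma 3.1 now yields
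$$
\|X_k\|\le C\delta\rho_0^k+C\sum_{j=N_0}^{k-1}\rho_0^{k-j}\bar E_j\le C\delta\rho_0^k+C\bar E_k\qquad(N_0\le k\le n+1). \tag{3.10}
$$
Dividing the second inequality by $B_{k+1}^2$ and summing, we obtain
$$
\frac{\|p_{n+1}\|^2}{B_{n+1}^2}\le C\delta^2+C\sum_{k=N_0}^n\frac{\delta^2\rho_0^{2k}+\bar E_k^2}{B_k^2}\le C\delta^2\big(1+\Lambda^2\Sigma(\Lambda\delta)\big).
$$
By (3.10), $\|g_{n+1}\|^2/B_{n+1}^2$ obeys the same bound. Hence
$$m_{n+1}\le C\big(1+\Lambda\,\Sigma(\Lambda\delta)^{1/2}\big)\delta B_{n+1}.$$
Choose $\Lambda\ge2C$, and then $\delta$ so small that $\Lambda^2\Sigma(\Lambda\delta)\le1$. This closes the induction.

By (3.9), $\|v_n\|\le C\delta n^{-r}$, so $x^n$ converges at the stated rate. The limit is a critical point near $x_*$, and it lies in $\mathcal S$ by (2.1). Finally, (3.10) and (2.2) give $\|g_n\|\le C\delta n^{-r}\omega(n^{-r})$, and $\|\nabla f(x^{n+1})\|\le C\|g_n\|$. The PL inequality turns these into the bounds on the function values. ∎

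### 3.3 Proof of Theorem 2.2

Take $\mathcal I=\{\alpha\}$. For an open disc $V$ and $R>0$, let $\mathcal U_{V,R}$ be the set of $G\in\overline{\mathcal F}$ such that $\sup_n\|y^n\|>R$ for some $G$-orbit started in $V$. This set is open. We show that it is dense.

By Lemma 3.6, it suffices to approximate a function $F\in\mathcal F$ that has an orbit which starts in $V$ and is slow from some time $n_0$. After reflecting $\xi$ if necessary, assume $h_{n_0}>0$. Fix a small $\delta>0$. We place a small tilted bump under each later iterate.

Set $G_{n_0}=F$. For $n>n_0$, let $(y^n,p_n)$ be the state at time $n$ of the $G_{n-1}$-orbit. Let $\mathcal D_n$ be the closed disc of radius $h_n/4$ around $y^n$. If $h_n>1$, or if $\mathcal D_n$ contains one of $y^1,\dots,y^{n_0}$, put $b_n=0$. Otherwise put
$$
b_n(y)=\varsigma_na_n\,(h_n-\xi+\xi_n)\,\chi\big(8\|y-y^n\|/h_n\big),\qquad a_n=\delta\,\omega(h_n),
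$$
where $y=(\xi,\eta)$ and the sign $\varsigma_n=\pm1$ satisfies $\varsigma_nF(y^n)\ge0$. Set $G_n=G_{n-1}+b_n$.

We check by induction that $G_n\in\mathcal F$ and that its orbit is slow from time $n_0$. By Lemma 3.3(2), applied to $G_{n-1}$, the discs $\mathcal D_k$ with $n_0<k\le n$ are pairwise disjoint. Thus $b_n$ vanishes near $y^1,\dots,y^{n-1}$, and adding it changes neither $Y_{n_0}$ nor the states up to time $n$. Moreover $|F(y^n)|=|G_{n-1}(y^n)|\le Ch_n$, so $|F|\le Ch_n$ on $\mathcal D_n$. Lemma 3.5 gives $\mathrm d(G_n,F)\le C\delta$, with $C$ independent of $n$. Hence $G_n\in\mathcal F$ if $\delta$ is small.

Suppose that the sequence $(y^n)$ so constructed is bounded. Then $\sum h_n<\infty$ by Lemma 3.3(2), and so $b_n\ne0$ for all but finitely many $n$. For those $n$,
$$G_n(y^n)=\varsigma_n\big(|F(y^n)|+a_nh_n\big),\qquad\nabla G_n(y^n)=\nabla F(y^n)-\varsigma_na_ne_1.$$
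In the frame attached to $F$, this gives
$$-\langle\tau(y^n),g_n\rangle=\big(|F(y^n)|+a_nh_n\big)a_n\|\tau(y^n)\|^2\ge\tfrac12\delta^2\omega(h_n)^2h_n.$$
By (3.4) and (3.5), we have $\sum s_n<\infty$ and $s_{n+1}\ge\beta_{n+1}s_n(1+c\,\omega(s_n)^2-Cs_n)$ for large $n$. Lemma 3.2 then implies (1.3), contrary to the assumption.

Hence $\|y^n\|>R$ for some $n>n_0$, and $G_n\in\mathcal U_{V,R}$. Since $\delta$ is arbitrary, $\mathcal U_{V,R}$ is dense.

By Baire's theorem, some $G$ lies in $\mathcal U_{V,R}$ for all rational discs $V$ and all $R\in\mathbb N$. Take $f=G^2/2$. For each $R$, the starting points with $\sup_n\|y^n\|>R$ form a dense open set. On the intersection of these sets the orbit is unbounded. It is therefore slow, and $\sum|h_n|=\infty$. The numbers $\langle v_n,e_1\rangle=h_n/\beta_n$ eventually have constant sign, so $\|x^n\|\to\infty$. ∎

### 3.4 Proof of Theorem 2.3

The bumps of Section 3.3 are fitted to a single orbit. Here one periodic corrugation acts on all orbits at once.

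By the hypothesis on $\omega$, there is a sequence $\ell\to0$ along which $a:=\big(\omega(\ell)\,\ell^{1/(2r)}\big)^{1/2}$ satisfies
$$a/\omega(\ell)\to0,\qquad a^{2r}/\ell\to\infty. \tag{3.11}$$
In particular, $a\to0$ and $\ell=o(a^2)$. For $F\in\mathcal F$, define
$$F^{\ell}=F-a\ell\,\chi(F/\ell)\sin(\xi/\ell).$$
By Lemma 3.5, $\mathrm d(F^\ell,F)\to0$, and $F^\ell\in\mathcal F$ for small $\ell$.

**Claim.** *Let $K\subset\mathcal I\times\mathbb R^2$ be a compact set of pairs with slow $F$-orbits. If $\ell$ is small enough, $G\in\overline{\mathcal F}$ and $\mathrm d(G,F^\ell)<\ell^2$, then $\liminf_n|h_n|>0$ for every $G$-orbit from $K$.*

We prove the claim in three steps, in the frame attached to $F$. Constants may depend on $F$ and $K$, but not on $\ell$, $G$ or the orbit. By Lemma 3.3(3), all the orbits in question are slow from a fixed time $n_0$, with $|s_{n_0}|\ge c$. We treat the case $s_{n_0}>0$. The other case reduces to it by reflecting $\xi$, which only shifts the phase of the sine.

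*Step 1: basic estimates.* Put $\vartheta_n=\xi_n/\ell$. Since $\tau\perp\nabla F$,
$$
\begin{aligned}
G(y^n)&=u_n-a\ell\,\chi(u_n/\ell)\sin\vartheta_n+O(\ell^2),\\
\langle\tau,\nabla G\rangle(y^n)&=-a\,\chi(u_n/\ell)\,\|\tau(y^n)\|^2\cos\vartheta_n+O(\ell^2).
\end{aligned}\tag{3.12}
$$
For $n\ge n_0$, formulas (3.4) and (3.5) therefore give
$$Z_{n+1}=A\big(\beta_{n+1},\alpha\langle\nabla F,\nabla G\rangle(y^n)\big)Z_n+O(a\ell+s_n^2).$$
The matrix has norm at most $\rho$, while $s_{n+1}^2\ge\sqrt\rho\,s_n^2$ and $\|Z_{n_0}\|\le Cs_{n_0}^2$. By induction,
$$\|Z_n\|\le C(a\ell+s_n^2)\qquad(n\ge n_0). \tag{3.13}$$
Inserting (3.12) and (3.13) into the first line of (3.4), we obtain
$$|s_{n+1}-\beta_{n+1}s_n|\le C(s_n^2+a^2\ell). \tag{3.14}$$

*Step 2: the speed stays above the scale $\ell$ until the damping is weak.* Fix $M\ge1$ and put $n_1=\lceil M/a^2\rceil$. As long as $s_n\ge\ell$, (3.14) and $s_{n+1}\ge s_n/2$ give
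$$
\frac{B_{n+1}}{s_{n+1}}-\frac{B_n}{s_n}=\frac{B_n(\beta_{n+1}s_n-s_{n+1})}{s_ns_{n+1}}\le CB_n+Ca^2\frac{B_n}{s_n}.
$$
Since $\sum B_n<\infty$, Gronwall's inequality yields $s_n\ge cB_ne^{-Ca^2n}$, up to and including the first index with $s_n<\ell$. For $n\le n_1$ this lower bound is at least $c_Ma^{2r}$, with $c_M>0$. By (3.11), it exceeds $5\ell$ when $\ell$ is small. Hence
$$s_{n_1}\ge5\ell. \tag{3.15}$$

*Step 3: a barrier at three quarters of a wavelength per step.* Let $\sigma=3\pi/2<5$. We show that an even integer $J$ and the number $M$ can be fixed so that, for small $\ell$,
$$n\ge n_1\ \text{ and }\ |s_n/\ell-\sigma|\le a\quad\Longrightarrow\quad s_{n+J}>s_n. \tag{3.16}$$
Below, $0\le k\le J$, and $o(1)$ refers to $\ell\to0$ with $J$ and $M$ fixed.

By (3.5), $s_{n+k}=O(\ell)$. Since $1-\beta_{n+k}=O(a^2)$, (3.14) improves this to $s_{n+k}=s_n+O(a^2\ell)$. By (3.13) and (3.12), $Z_{n+k}$ and $g_{n+k}$ are $O(a\ell)$. In particular, the cutoff in (3.12) equals one. Also $\xi_{n+k+1}-\xi_{n+k}=s_{n+k+1}+O(a\ell)$, and so
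$$\vartheta_{n+k}=\vartheta_n+k\sigma+o(1).$$
Put $\gamma=\alpha\|\nabla F(y^n)\|^2$ and $(U_k,Q_k)=Z_{n+k}/(a\ell)$, and let $D_k=U_k-\sin(\vartheta_n+k\sigma)$. Then $G(y^{n+k})=a\ell\,(D_k+o(1))$, and (3.4) becomes
$$Q_{k+1}=Q_k-\gamma D_k+o(1),\qquad U_{k+1}=U_k+Q_{k+1}-\gamma D_k+o(1).$$
Without the error terms, this system has a periodic solution with $D_k=\operatorname{Im}(Te^{i\vartheta_n}z^k)$, where $z=e^{i\sigma}=-i$. Indeed, substitution leads to $(z-1)^2(T+1)=-\gamma(2z-1)T$, that is,
$$
T=\frac{2i}{\gamma-2i(1-\gamma)},\qquad\operatorname{Im}T=\frac{2\gamma}{\gamma^2+4(1-\gamma)^2}\ge c>0.
$$
The difference between two solutions evolves by $A(1,\gamma)$, whose norm is at most $\rho$. By (3.13), $(U_0,Q_0)$ is bounded independently of $J$ and $M$. Hence
$$\big|D_k-\operatorname{Im}(Te^{i(\vartheta_n+k\sigma)})\big|\le C\rho^k+o(1),$$
with $C$ independent of $J$ and $M$.

The sum of $\operatorname{Im}(Te^{i\vartheta})\cos\vartheta$ over two phases differing by $3\pi/2$ equals $\operatorname{Im}T$. Summing the first line of (3.4) over $0\le k<J$, and using (3.12) and $\ell^2=o(a^2\ell)$, we therefore obtain
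$$
\frac{s_{n+J}-s_n}{a^2\ell}\ge\alpha\|\tau(y^n)\|^2\Big(\frac J2\operatorname{Im}T-C_1\Big)-\frac{C_2J}M+o(1).
$$
The term $C_2J/M$ accounts for the damping, since $1-\beta_{n+k+1}\le Ca^2/M$. The constants $C_1$ and $C_2$ do not depend on $J$ or $M$. Choosing first $J$ and then $M$ large proves (3.16).

We now show by induction that $s_n\ge(\sigma-a)\ell$ for $n=n_1,\,n_1+J,\,n_1+2J,\dots$. The first case is (3.15). For the induction step there are three possibilities.

- If $|s_n/\ell-\sigma|\le a$, apply (3.16).
- If $(\sigma+a)\ell<s_n\le2^J\sigma\ell$, then (3.5) and (3.14) give $s_{n+J}=s_n+O(a^2\ell)\ge\sigma\ell$.
- If $s_n>2^J\sigma\ell$, then (3.5) gives $s_{n+J}\ge\sigma\ell$.

By (3.5) once more, $\liminf_n|h_n|>0$. This proves the claim.

*Conclusion of the proof.* For $R\in\mathbb N$, consider the functions $G\in\overline{\mathcal F}$ such that, for every $\alpha\in\mathcal I$, the set
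$$\{x:\ \|x\|\le R,\ \liminf_n|h_n|=0\}$$
has measure at most $1/R$. Let $\mathcal U_R$ be the interior of this set of functions in $\overline{\mathcal F}$.

To see that $\mathcal U_R$ is dense, let $F\in\mathcal F$ be real analytic. By Lemma 3.6, for each $\alpha\in\mathcal I$ there is a compact set $K_\alpha$ of starting points with slow orbits that fills the disc $\|x\|\le R$ up to measure $1/R$. By Lemma 3.3(3), these orbits remain slow for step sizes in a compact neighborhood $\mathcal I_\alpha$ of $\alpha$ in $\mathcal I$. Finitely many $\mathcal I_\alpha$ cover $\mathcal I$. Apply the claim to the union $K$ of the corresponding sets $\mathcal I_\alpha\times K_\alpha$. It gives $F^\ell\in\mathcal U_R$ for small $\ell$, as required.

By Baire's theorem, there is $G\in\bigcap_R\mathcal U_R$. Take $f=G^2/2$. For every $\alpha\in\mathcal I$ and almost every $x$, we have $\liminf_n|h_n|>0$. Such an orbit is slow, so $h_n$ eventually has constant sign. This gives $\|x^n\|\to\infty$ and $\liminf_n\|v_n\|>0$. Also $\xi_{n+1}-\xi_n\not\to0$ by Lemma 3.3(2), so $G(y^n)\not\to0$ by Lemma 3.4(3).

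Finally, by the mean value theorem, there is a point $\zeta$ with
$$|G(x^{n+1})|=|G(y^n)|\,\big|1-\alpha\langle\nabla G(\zeta),\nabla G(y^n)\rangle\big|\ge\big(|1-\alpha|-4\varepsilon\big)|G(y^n)|.$$
This proves the last assertion. ∎

## 4 A test function

The rates of Theorem 2.1 can be checked by exact computation. We use the nonconvex part of the test function of [6],
$$f(x)=\tfrac18(\|x\|^2-1)^2,\qquad x\in\mathbb R^2,$$
for which $L=1$ and the Hessian is locally Lipschitz. Let $r>1$, $\beta_1>0$ and $0<\alpha<4/3$. Let $x^0,x^1$ be linearly independent and close to a point of the unit circle.

Put $c_n=(\|y^n\|^2-1)/2$ and $R_n=(\|x^n\|^2-1)/2$. By Theorem 2.1 both are $O(n^{-2r})$, and $v_n=O(n^{-r})$ by (3.9). The iteration reads $x^{n+1}=(1-\alpha c_n)y^n$.

**(i) Iterates.** As in Ryu's analysis of the Nesterov flow [16], we follow the angular momentum. It satisfies
$$\det(x^{n+1},v_{n+1})=\beta_n(1-\alpha c_n)\det(x^n,v_n),$$
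so $n^r\det(x^n,v_n)$ tends to some $w\ne0$. The radial component $\langle x^n,v_n\rangle=R_n-R_{n-1}+\frac12\|v_n\|^2$ is $O(n^{-2r})$. Hence $n^rv_n$ converges to a vector of length $|w|$, and
$$n^{r-1}\|x^n-x_*'\|\to\frac{|w|}{r-1}.$$

**(ii) Function values.** We have
$$c_n=(1+\beta_n)R_n-\beta_nR_{n-1}+\tfrac12\beta_n(1+\beta_n)\|v_n\|^2,\qquad R_{n+1}=(1-\alpha)c_n+O(c_n^2).$$
So the bounded sequence $\tilde c_n=n^{2r}c_n$ satisfies
$$\tilde c_n-2(1-\alpha)\tilde c_{n-1}+(1-\alpha)\tilde c_{n-2}\to w^2.$$
This recursion is stable by (3.2), and therefore $\tilde c_n\to w^2/\alpha$. It follows that
$$n^{4r}f(y^n)\to\frac{w^4}{2\alpha^2},\qquad n^{4r}f(x^n)\to\frac{(1-\alpha)^2w^4}{2\alpha^2}.$$

Both bounds of Theorem 2.1 are thus attained for Lipschitz Hessians. For $r=3$, the distance to the limit decays like $n^{-2}$ and $f(y^n)$ like $n^{-12}$. In particular, the linear convergence proved in [1, 12] under strong convexity does not extend to the local PL condition, even for a polynomial.

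## 5 Conclusion

Near non-isolated minimizers, the smoothness that NAG needs depends on its momentum schedule. For constant momentum, $C^2$ suffices [6]. For momentum $1-r/n$, the exact requirement is $r>1$ together with $\sum_n\omega(n^{-r})^2<\infty$. For Nesterov's original method on Hölder classes, this means an exponent above $1/6$. Below that exponent, an almost perfectly conditioned PL function can defeat the method from almost every starting point.

At the critical exponent $\theta=1/(2r)$, we have proved divergence on a dense $G_\delta$ set of starting points. We do not know whether that set can have full measure.
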